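# Smallest enclosing ball for probabilistic data in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent uncertain points in $\mathbb R^d$ with $N$ possible locations in total, and we seek a center that minimizes the expected distance to the farthest realized point. The best previous $(1+\varepsilon)$-approximation scheme for high dimensions takes time $\tilde O(dN/\varepsilon^3+dn/\varepsilon^4)$. We give a randomized algorithm with running time $\tilde O(dN+d/\varepsilon^{3/2})$. This is optimal up to logarithmic factors for all $\varepsilon\ge N^{-2/3}$. We also give a deterministic algorithm with running time $\tilde O(dN/\sqrt\varepsilon)$.

## 1 Introduction

Geometric data often comes with probabilities attached. A mobile device may be found at one of several places, or it may be switched off. A record assembled from noisy measurements may have several plausible readings. In such cases each data point is a discrete distribution over locations, and the point may also be absent. To place a single facility that serves whichever points turn up, it is natural to minimize the *expected* distance to the farthest of them. This is the probabilistic smallest enclosing ball problem.

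The problem contains two classical ones. If every point is certain, it is the smallest enclosing ball problem. If there is only one uncertain point, it is the weighted 1-median problem. Known approximation schemes for the general case sample polynomially many realizations in $1/\varepsilon$ and process each one in full, so a power of $1/\varepsilon$ multiplies the size of the data. We show that this product can be avoided.

### 1.1 Related work

Cormode and McGregor [6] began the study of probabilistic clustering, and Guha and Munagala [11] gave constant factor approximations for probabilistic $k$-center. The first $(1+\varepsilon)$-approximation for our problem is due to Feldman, Munteanu and Sohler [9, Theorem 3]. They reduce it to 1-median problems on sampled realizations, and their running time is exponential in $d$. Krivošija and Munteanu [15] removed the exponential dependence by stochastic subgradient descent. For $N=nm$ locations, their algorithm succeeds with constant probability in time
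$$O\big(dN\varepsilon^{-3}\log(1/\varepsilon)+dn\varepsilon^{-4}\log^2(1/\varepsilon)\big).$$
For $k$ centers there are approximation schemes by Huang and Li [12] in fixed dimension and by Gelten, Monemizadeh, Müller and Munteanu [10] in arbitrary dimension. The latter paper, from December 2026, lists no better bound for $k=1$ than that of [15]. General methods for convex optimization depend only logarithmically on $1/\varepsilon$, but they lose further polynomial factors in $d$.

More is known about the two special cases. Bounds for $n$ certain points include $\tilde O(nd/\sqrt\varepsilon)$ [19], $\tilde O(nd+n\sqrt{d/\varepsilon})$ [1] and $\tilde O(nd+d/\varepsilon+nd^{2/3}\varepsilon^{-1/3})$ [4]. The 1-median can be approximated in nearly linear time [5]. These results do not cover an expected maximum.

We borrow several ideas. Cohen et al. [5] exploit that the 1-median objective is flat in at most one direction, and Bădoiu, Har-Peled and Indyk [2] improve a median by moving towards a sampled point. Our descent procedure combines online gradient descent [22], queries at running averages [7] and the perturbed leader [14]. Its closest predecessor is the work of Carmon, Jambulapati, Jin and Sidford [4]. They minimize a maximum over small balls, follow slowly moving iterates with sketches, and sample exactly so that the iterates do not depend on the sketches. The dyadic refresh rule and the tree of sketches in Section 5.2 come from interior point methods [3, 8, 16].

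### 1.2 Our contribution

Our main result is a $(1+\varepsilon)$-approximation in time
$$\tilde O\big(d\,(N+\sqrt N\,\varepsilon^{-3/4}+\varepsilon^{-1})\big)\subseteq\tilde O\big(dN+d\varepsilon^{-3/2}\big).$$
It has two ingredients. The first is a reduction to polylogarithmically many problems on balls, each of which needs only accuracy $\Theta(\sqrt\varepsilon)$ relative to its radius. The second is a descent procedure with a penalty term that forces the distances to most locations to change in a nearly monotone way. This lets us find the farthest point of a random realization, up to a small perturbation, without generating the whole realization.

The same reduction gives a deterministic algorithm with running time $\tilde O(dN/\sqrt\varepsilon)$, which matches the bound of [19] for certain points. Unlike the bound of [15], ours contain powers of $\log N$. We have not optimized these or the constants.

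## 2 Preliminaries

The input consists of locations $q_1,\dots,q_N\in\mathbb R^d$, probabilities $p_j>0$, and a partition of $[N]$ into sets $D_1,\dots,D_n$ with $p(D_i)\le1$. Here $p(S)=\sum_{j\in S}p_j$ is the *mass* of $S$. Independently for each $i$, at most one index of $D_i$ is realized, and it is $j$ with probability $p_j$. Let $P$ be the set of realized locations.

We work on a real RAM with square roots, $\exp$, $\ln$ and uniform random numbers. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. We write $r_j(c)=\|c-q_j\|$ and $x_+=\max\{x,0\}$.

**Definition 1.** *Let $\mathrm{cost}_{\mathrm{SEB}}(P,c)=\max_{q\in P}\|c-q\|$, with value $0$ for $P=\emptyset$. The probabilistic smallest enclosing ball problem is to minimize $\mathbf E[\mathrm{cost}_{\mathrm{SEB}}(P,c)]$ over $c\in\mathbb R^d$.*

Let $X$ be the set of realized indices, conditioned on being non-empty, and put
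$$f(c)=\mathbf E\big[\max_{j\in X}r_j(c)\big].$$
The objective equals $\mathbf{Pr}[P\ne\emptyset]\,f(c)$, so it suffices to minimize $f$. Let $c^*$ be a minimizer and $f^*=f(c^*)$. We use four simple facts.

- **(F1)** The function $f$ is convex and 1-Lipschitz, and $\|c-c'\|\le f(c)+f(c')$. All three statements hold for each realization.
- **(F2)** We can evaluate $f$ exactly in time $\tilde O(dN)$. Sort the distances and sweep over them, keeping the $n$ factors of $\mathbf{Pr}[\mathrm{cost}_{\mathrm{SEB}}(P,c)\le t]$ in a tree of products. See also [10, Lemma 2.2].
- **(F3)** We have $\mathbf{Pr}[X\cap S=\emptyset]\le\prod_i(1-p(S\cap D_i))\le e^{-p(S)}$, since excluding the empty realization only lowers this probability.
- **(F4)** If $p_j$ is a largest probability, then $\mathbf{Pr}[j\in X]\ge1/N$. Hence $r_j(c^*)\le Nf^*$ and $f(q_j)\le(N+1)f^*$.

**Definition 2.** *Let $\kappa=\sqrt\varepsilon/(2\cdot10^5)$. A local problem is a ball $B=B(z,\rho)$ with $\rho>0$ and $f(z)\le6\rho/\varepsilon$. A solution is a point $c\in B$ with $f(c)\le\min_Bf+\kappa\rho$.*

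For unit vectors let $\operatorname{dir}(v,v')=\min\{\|v-v'\|,\|v+v'\|\}$. This satisfies the triangle inequality, and it is at most $\sqrt2$ times the sine of the angle between $v$ and $v'$.

## 3 The algorithm and intuition for the analysis

Suppose the current center $z$ has cost $F$ and is within $\eta$ of optimal. For certain points, $c^*$ would be within distance $O(w)$ of $z$, where $w=\sqrt{\eta F}$. For uncertain points it may be much farther away. However, any three centers of this quality lie within $O(w)$ of a common line. A good center at distance $s$ from $z$ therefore tells us where to find one at distance $2s$, up to a sign and an error of $O(w)$. Solving a local problem stops this error from growing. To start the doubling we need a rough direction, which we obtain from a location sampled by the local solver.

The local solver is Algorithm 2 in Section 5. It returns a point of the ball and an index $I\in\{0,\dots,N\}$. Let $\mathrm{LocalMin}(z,\rho)$ be the best point found in $L=O(\log(N/\varepsilon))$ independent runs, where $L$ is fixed in Section 5.

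**Theorem 3.** *Let $0<\varepsilon,\delta\le\frac12$. Given $n$ discrete distributions with $N$ locations in $\mathbb R^d$ in total, Algorithm 1 returns a center $c$ such that*
$$\mathbf{Pr}\Big[\mathbf E[\mathrm{cost}_{\mathrm{SEB}}(P,c)]\le(1+\varepsilon)\min_{c'\in\mathbb R^d}\mathbf E[\mathrm{cost}_{\mathrm{SEB}}(P,c')]\Big]\ge1-\delta .$$
*Its running time is $\tilde O\big(d\,(N+\sqrt N\varepsilon^{-3/4}+\varepsilon^{-1})\log\frac1\delta\big)$, which is $\tilde O\big(d\,(N+\varepsilon^{-3/2})\log\frac1\delta\big)$.*

**Algorithm 1:** ProbabilisticCenter

```
z = a location of largest probability
repeat O(log(N/(εδ))) times                                 // one round
    F = f(z); if F = 0 then return z
    for η = F, F/2, F/4, ... while η ≥ εF/2
        w = sqrt(ηF)
        compute LocalMin(z, 10^4 w)
        I = index returned by one more run of Algorithm 2 on B(z, 10^4 w)
        v' = unit vector from z towards q_I (arbitrary if I = 0 or q_I = z)
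        for s = 120w, 240w, 480w, ... while s ≤ 2F
            z' = better of LocalMin(z + sv', 60w) and LocalMin(z − sv', 60w)
            v' = (z' − z)/‖z' − z‖
    z = best of z and all points computed in this round
return z
```

Every ball used has a center of cost at most $3F$ and radius at least $w\ge\varepsilon F/2$, so it is a local problem.

Section 4 analyzes one round. Section 5 describes the local solver and its implementation, and Section 6 proves Theorem 3. Section 7 removes the randomness, and Section 8 concludes.

## 4 The reduction to local problems

Throughout this section, $F=f(z)>0$ and $\eta$ satisfy
$$\eta/2\le F-f^*\le\eta,\qquad\varepsilon F/2\le\eta\le F.\tag{1}$$
Put $w=\sqrt{\eta F}$, $\Delta=\|c^*-z\|$, $v=(c^*-z)/\Delta$ and $z_s=z+sv$. Then $\eta\le w$, $\Delta\le2F$ and $\kappa\cdot10^4w\le\eta/8$. By convexity, $f(z_s)\le F$ for $0\le s\le\Delta$.

We first show that three good centers are nearly collinear.

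**Lemma 4.** *For any $x_1,x_2,x_3\in\mathbb R^d$ there is a line $\ell$ with*
$$\sum_k\operatorname{dist}(x_k,\ell)\le\Big(2\sum_kf(x_k)\cdot\sum_k(f(x_k)-f^*)\Big)^{1/2}.$$

*Proof.* Let $m$ be the centroid of the three points, and let $q$ be a location of $X$ farthest from $m$. Let $u$ be the unit vector from $q$ towards $m$, arbitrary if $q=m$, and let $\ell=q+\mathbb Ru$. Put $g_k=\|x_k-q\|-\langle u,x_k-q\rangle\ge0$. Then
$$\operatorname{dist}(x_k,\ell)^2=\|x_k-q\|^2-\langle u,x_k-q\rangle^2\le2\|x_k-q\|\,g_k$$
and $\sum_kg_k=\sum_k\|x_k-q\|-3\|m-q\|$. We have $\mathbf E\|x_k-q\|\le f(x_k)$ and $\mathbf E\|m-q\|=f(m)\ge f^*$. By Cauchy–Schwarz the claimed bound holds in expectation, and hence for some realization. □

The next lemma supplies the first direction. Index $0$ stands for a virtual location that the local solver will use.

**Lemma 5.** *Let $s=10^4w<\Delta$. Let $r_0$ be a non-negative, affine, 1-Lipschitz function on the segment $[z,z_s]$. Let $I\in\{0,\dots,N\}$ be a random index with*
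$$\mathbf E\,r_I(z),\ \mathbf E\,r_I(z_s)\le f^*+2\eta,\qquad\mathbf E\,r_I(z_{s/2})\ge f^*-\eta,\qquad\mathbf{Pr}[I=0]\le\tfrac1{10}.\tag{2}$$
*Call $j$ far if $j\ne0$ and $r_j(z)\ge s/8$, and let $\alpha_j$ be the angle between $q_j-z$ and $v$. Then*
$$\mathbf{Pr}[I\text{ far}]\ge\tfrac3{10},\qquad\mathbf E[\mathbf 1_{I\text{ far}}\sin\alpha_I]\le\tfrac1{40}.$$
*In particular, with probability at least $1/5$ the unit vector $v'$ from $z$ towards $q_I$ exists and has $\operatorname{dir}(v',v)\le\frac12$.*

*Proof.* Let $g_j=r_j(z)+r_j(z_s)-2r_j(z_{s/2})\ge0$. By (2), $0\le\mathbf Eg_I\le6\eta$. The lower bound and (2) give $\mathbf E\,r_I(z)\ge f^*-4\eta$, so
$$\mathbf E[r_I(z_s)-r_I(z)]\le6\eta\le s/100 .$$
The difference inside the expectation is always at least $-s$. It is at least $3s/4$ if $I$ is neither far nor $0$. That event therefore has probability at most $\frac47\cdot1.01<\frac35$, which proves the first claim.

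Let $j$ be far and $r=r_j(z)$. On the segment we have $r_j\le r+s\le9r$. If $\sin\alpha_j>0$, the second derivative of $t\mapsto r_j(z_t)$ is
$$r^2\sin^2\alpha_j/r_j(z_t)^3\ge\sin^2\alpha_j/(729r).$$
Thus $g_j\ge\frac{s^2}4\cdot\frac{\sin^2\alpha_j}{729r}$, that is, $\sin\alpha_j\le54\sqrt{rg_j}/s$. Since $\mathbf E\,r_I(z)\le3F$, Cauchy–Schwarz gives
$$\mathbf E[\mathbf 1_{I\text{ far}}\sin\alpha_I]\le54\sqrt{18}\,w/s\le1/40 .$$
By Markov's inequality, $I$ is far and $\sin\alpha_I\le\frac13$ with probability at least $\frac3{10}-\frac3{40}>\frac15$. In that case $\operatorname{dir}(v',v)\le\sqrt2/3<\frac12$. □

**Lemma 6.** *Consider an iteration of Algorithm 1 whose value $\eta$ satisfies (1). Suppose that all its calls to $\mathrm{LocalMin}$ return solutions. If $\Delta>10^4w$, suppose also that initially $\operatorname{dir}(v',v)\le\frac12$. Then some computed point $c$ has $f(c)-f^*\le\frac34(F-f^*)$.*

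*Proof.* Each call has error at most $\eta/8\le(F-f^*)/4$. If $\Delta\le10^4w$, the first call proves the claim.

Otherwise we show by induction that $\operatorname{dir}(v',v)\le60w/s$ at the start of every inner iteration with $s\le\Delta$. For $s=120w$ this is the assumption. If it holds for $s$, then one of the two balls contains $z_s$. Therefore
$$f(z')\le f(z_s)+\eta/8,\qquad\|z'-z\|\ge s-60w\ge s/2 .$$
By Lemma 4, the distances of $z,z_s,z'$ from some line sum to at most $\sqrt{2\cdot4F\cdot4\eta}\le6w$. Let $u$ be the direction of this line. The components of $z_s-z$ and $z'-z$ orthogonal to $u$ have length at most $6w$. So the updated vector $v'$ satisfies
$$\operatorname{dir}(v',v)\le\operatorname{dir}(v',u)+\operatorname{dir}(u,v)\le\sqrt2\,\Big(\frac{12w}s+\frac{6w}s\Big)\le\frac{60w}{2s}.$$
This completes the induction. The last value $s\le\Delta$ exceeds $\Delta/2$. For this value, convexity gives $f(z')-f^*\le\frac12(F-f^*)+\eta/8\le\frac34(F-f^*)$. □

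## 5 Achieving nearly linear complexity

Fix a local problem $B=B(z,\rho)$. Let $L\ge7$ be the least integer such that, with $T=\lceil(500L/\kappa)^2\rceil$,
$$2^L\ge1000NT/\varepsilon .\tag{3}$$
Then $L=O(\log(N/\varepsilon))$ and $T=O(L^2/\varepsilon)$. Put
$$\theta=\rho\sqrt T,\qquad\lambda=N^{-1/2}T^{-1/4},\qquad K=20N+\lceil L\sqrt T/\lambda\rceil .$$
We first analyze a random process of $T$ steps without regard to its cost. We then show how to simulate it quickly.

### 5.1 The descent result

Let $Q=\{j:p_j\ge\lambda\}$. We distinguish two cases.

In the *dense case*, $p(Q)\ge2L$, let $\tau(c)$ be the largest $t$ with $p(\{j\in Q:r_j(c)\ge t\})\ge L$. The function $\tau$ is 1-Lipschitz because all $r_j$ are. Put
$$A=\{j\in Q:r_j(z)\le\tau(z)\},\qquad X^+=X\cup\{0\}.$$
In the *sparse case*, $p(Q)<2L$, put $\tau\equiv0$, $A=\emptyset$ and $X^+=X$.

We will track the distances to the locations in $A$ and compute the others only when they are realized. In both cases
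$$p([N]\setminus A)\le N\lambda+2L.\tag{4}$$

The process runs in
$$\Omega=B\times[(\tau(z)-\rho)_+,\ \tau(z)+\rho].$$
For $u\in\Omega$, let $r_0(u)$ be its last coordinate. For $j\ge1$, let $r_j(u)$ be the distance from its first $d$ coordinates to $q_j$. For $c\in B$ we write $\hat c=(c,\tau(c))\in\Omega$. The penalty is the convex function
$$H(u)=\frac1K\sum_{j\in A}(r_j(u)-r_0(u))_+ .$$

**Lemma 7.** *We have $r_0\le13\rho/\varepsilon$ on $\Omega$. Every $c\in B$ satisfies*
$$H(\hat c)\le2\rho/\sqrt T,\qquad\mathbf E\big[\max_{j\in X^+}r_j(\hat c)\big]\le f(c)+\rho/\sqrt T .$$
*In the dense case, $\tau(c)+\tau(c')\ge\|c-c'\|$ for all $c,c'$.*

*Proof.* The sparse case is immediate. In the dense case, (F3) shows that $\max_{j\in X}r_j(c)<\tau(c)$ has probability at most $e^{-L}$. Hence $\tau(z)\le2f(z)\le12\rho/\varepsilon$, which bounds $r_0$. Adding index $0$ thus raises the expected maximum by at most $13e^{-L}\rho/\varepsilon\le\rho/\sqrt T$.

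The set $Q_c=\{j\in Q:r_j(c)>\tau(c)\}$ has mass less than $L$, so it has fewer than $L/\lambda$ elements. Only these contribute to $H(\hat c)$, and $r_j(c)-\tau(c)\le2\rho$ for $j\in A$. This gives the bound on $H$. Finally, since $p(Q)\ge2L$, some $j\in Q$ lies outside $Q_c\cup Q_{c'}$. The triangle inequality through $q_j$ gives the last claim. □

**Algorithm 2:** LocalDescent$(z,\rho)$

1. Set $u_1=\hat z$.
2. For $t=1,\dots,T$:
   - Let $\bar u_t=(u_1+\dots+u_t)/t$, and write $R_j(t)=t\,r_j(\bar u_t)$.
   - Draw a fresh copy of $X$ and fresh independent $G_1,\dots,G_N\in\{0,\dots,L\}$ with $\mathbf{Pr}[G_j\ge g]=2^{-g}$ for $0\le g\le L$. Set $G_0=4L$.
   - Let the *leader* $I_t$ maximize $R_j(t)+\theta G_j$ over $j\in X^+$, breaking ties by index.
   - Draw $J_t$ uniformly from $[K]$, and let $\ell_t=r_{I_t}+\mathbf 1_{J_t\in A}\,(r_{J_t}-r_0)_+$.
   - Take a subgradient $g_t$ of $\ell_t$ at $u_t$, and let $u_{t+1}$ be the projection of $u_t-(\rho/\sqrt T)g_t$ onto $\Omega$.
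3. Return the first $d$ coordinates $\bar c$ of $\bar u_T$, and $I=I_t$ for a uniformly random $t\in[T]$.

Put $R_j(0)=0$. By convexity,
$$R_j(t)-R_j(t-1)\le r_j(u_t),\quad\text{with equality for }j=0.\tag{5}$$

**Lemma 8.** *For every fixed $u\in\Omega$,*
$$\mathbf Ef(\bar c)+\frac1T\sum_t\mathbf EH(u_t)\le\mathbf E\,r_I(u)+H(u)+(4L+4)\frac\rho{\sqrt T}.$$

*Proof.* For any sequence of convex functions, projected subgradient descent with step size $a$ satisfies [22]
$$\sum_t(\ell_t(u_t)-\ell_t(u))\le\frac{\|u-u_1\|^2}{2a}+\frac a2\sum_t\|g_t\|^2 .$$
Here $\|u-u_1\|^2\le2\rho^2$ and $\|g_t\|^2\le(1+\sqrt2)^2\le6$, so the right side is at most $4\theta$. Averaging over $J_t$ turns the second term of $\ell_t$ into $H$.

It remains to bound the terms $r_{I_t}(u_t)$ from below. Let
$$\Psi_t=\mathbf E_{X,G}\big[\max_{j\in X^+}(R_j(t)+\theta G_j)\big],$$
where $u_1,\dots,u_t$ are held fixed. By (5),
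$$r_{I_t}(u_t)\ge\big(R_{I_t}(t)+\theta G_{I_t}\big)-\big(R_{I_t}(t-1)+\theta G_{I_t}\big).$$
Given the past, the right side has expectation at least $\Psi_t-\Psi_{t-1}$. Now sum over $t$, use $\Psi_T\ge Tf(\bar c)$ and $\Psi_0\le4L\theta$, and divide by $T$. □

The running time will depend on the total violations
$$V_j=\sum_t(r_j(u_t)-r_0(u_t))_+,\qquad V=\sum_{j\in A}V_j=K\sum_tH(u_t).$$

**Corollary 9.** *The point $\bar c$ solves the local problem with probability at least $0.99$, and $\mathbf EV\le5LK\theta$. If (1) holds and $\rho=10^4w<\Delta$, then $I$ satisfies the assumptions of Lemma 5.*

*Proof.* The leader belongs to $X^+$, so Lemma 7 gives
$$\mathbf E\,r_I(\hat c)\le f(c)+\rho/\sqrt T\quad\text{for all }c\in B.\tag{6}$$
Apply Lemma 8 with $u=\hat c$, where $c$ minimizes $f$ on $B$. We obtain
$$\mathbf E\big[f(\bar c)-\min_Bf\big]+\frac{\mathbf EV}{KT}\le(4L+7)\frac\rho{\sqrt T}\le\frac{5L\rho}{\sqrt T}\le\frac{\kappa\rho}{100}.$$
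Both random variables on the left are non-negative. This and Markov's inequality prove the first two claims.

For the last claim let $s=\rho$, and recall that $\kappa\rho\le\eta/8$. On $[z,z_s]$, let $r_0$ interpolate linearly between $\tau(z)$ and $\tau(z_s)$. The first two bounds in (2) follow from (6). The midpoint $u=(\hat z+\hat z_s)/2$ has $H(u)\le2\rho/\sqrt T$ by convexity. Lemma 8 thus gives $\mathbf E\,r_I(u)\ge f^*-\eta$, which is the third bound.

In the sparse case $I\ne0$. In the dense case, lower the last coordinate of $u$ by $s/2$ to obtain $u'$. This coordinate stays non-negative by Lemma 7, and it stays at least $\tau(z)-\rho$ because $\tau$ is 1-Lipschitz. So $u'\in\Omega$. Moreover,
$$H(u')\le H(u)+\frac{Ns}{2K}\le H(u)+\frac s{40},\qquad\mathbf E\,r_I(u')\le f^*+2\eta-\frac s2\mathbf{Pr}[I=0].$$
Lemma 8 for $u'$ now gives $\frac s2\mathbf{Pr}[I=0]\le\frac s{40}+3\eta$. Hence $\mathbf{Pr}[I=0]\le\frac1{10}$. □

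### 5.2 Tracking the distances

This subsection concerns only the dense case. Put
$$U_t=R_0(t)+4L\theta,\qquad Z_j(t)=R_j(t)-U_t .$$
The sequence $U_t$ is non-decreasing. By Lemma 7 and (3), it stays in $[4L\theta,2^L\theta]$. Sketches need a quantity that is linear in the data, so we track
$$Y_j(t)=\frac{R_j(t)^2-U_t^2}{2U_t}=y(Z_j(t),U_t),\qquad\text{where }y(Z,U)=Z+\frac{Z^2}{2U}.$$
Let $W_t$ consist of the first $d$ coordinates of $u_1+\dots+u_t$. Then $R_j(t)=\|W_t-tq_j\|$, and $Y_j(t)=\langle a_j,\xi_t\rangle$ for
$$a_j=(1,\ q_j,\ \|q_j\|^2),\qquad\xi_t=\frac1{2U_t}\big(\|W_t\|^2-U_t^2,\ -2tW_t,\ t^2\big).$$

We split time into at most $L$ *epochs*. In each of them $\bar U\le U_t<2\bar U$, where $\bar U$ is $4L\theta$ times a power of two. Within an epoch we measure errors on the scale
$$\varphi(y)=\int_0^y\frac{dx}{\sigma(x)},\qquad\sigma(x)=\begin{cases}\theta\sqrt{1+2x/\bar U}&x\ge0,\\ \theta-x&x<0.\end{cases}$$
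This scale is logarithmic for locations far below the threshold, so they need few updates. Since $\sigma$ is 1-Lipschitz,
$$|\ln\sigma(x)-\ln\sigma(x')|\le|\varphi(x)-\varphi(x')|.\tag{7}$$

**Lemma 10.** *In each epoch the following hold.*

1. *For $\bar U\le U<2\bar U$, the derivative of $Z\mapsto\varphi(y(Z,U))$ lies in $[0,1/\theta]$ for $Z\ge-U$. It is at least $1/(6L\theta)$ for $Z\ge-2L\theta$.*
2. *The total variations of the sequences $\varphi(Y_j(t))$, $j\in A$, sum to at most $3V/\theta+NL$.*

*Proof.* The derivative is $(1+Z/U)/\sigma(y)$. For $Z\ge0$ the numerator is $\sqrt{1+2y/U}$, so the derivative lies between $1/(\sqrt2\theta)$ and $1/\theta$. For $-U\le Z<0$ we have $Z\le y<0$. The numerator then lies in $[0,1]$, and $\theta\le\sigma(y)\le\theta+|Z|$. If also $Z\ge-2L\theta$, the numerator is at least $\frac12$ and $\sigma(y)\le3L\theta$. This proves the first part.

To pass from time $t-1$ to time $t$, first raise $U$ while keeping $Z$ fixed. This cannot increase $y$. Then change $Z$. By (5) and the first part, $\varphi(Y_j)$ increases by at most $(r_j(u_t)-r_0(u_t))_+/\theta$. So its total increase is at most $V_j/\theta$.

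By (5) we also have $Z_j(t)\le V_j$, so the first value of $\varphi(Y_j)$ is at most $V_j/\theta$. Since $Y_j(t)\ge-U_t/2$, its last value is at least $-\ln(1+2^{L-1})\ge-L$. The total variation is twice the total increase, plus the first value, minus the last. It is thus at most $3V_j/\theta+L$. □

**Lemma 11.** *There is a data structure that, with probability at least $0.999$, takes total time $\tilde O(d(N+T+V/\theta))$ and maintains explicit values $\tilde Y_j$ such that*
$$|\varphi(\tilde Y_j)-\varphi(Y_j(t))|<\frac1{6L}\quad\text{for all }j\in A\text{ and all }t.\tag{8}$$

*Proof.* We rebuild the structure in each epoch and number the times of the epoch from $0$. To *refresh* $j$ means to set $\tilde Y_j=Y_j(t)$. At time $0$ we refresh all of $A$. Let $\beta=1/(12L^2)$. At time $t>0$ we refresh exactly those $j$ for which some $k$ with $2^k\mid t$ has
$$\gamma_j(t,k):=|\varphi(Y_j(t))-\varphi(Y_j(t-2^k))|\ge\beta .$$
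The interval since the last refresh of $j$ splits into at most $2L$ dyadic intervals. Over each of them $\varphi(Y_j)$ changes by less than $\beta$, which proves (8). By Lemma 10,
$$\sum_{j,t,k}\gamma_j(t,k)\le L(3V/\theta+NL).\tag{9}$$
Hence there are $\tilde O(N+V/\theta)$ refreshes.

We must find the indices to refresh. We store all $\xi_t$, so a single index can be tested in time $O(d)$. Fix $t$ and $k$, and consider the state before the refreshes at time $t$. Let $S$ be the set of indices refreshed strictly between $t-2^k$ and $t$. We test these directly. Each refresh puts an index into at most $L$ such sets. For the other indices we use the vector $h$ with entries
$$h_j=\langle a_j,\xi_t-\xi_{t-2^k}\rangle/\sigma(\tilde Y_j),\qquad j\in A.$$
If $j\notin S$, then $\tilde Y_j$ satisfies (8) for time $t-2^k$. By (7), $\sigma$ is within a factor $2$ of $\sigma(\tilde Y_j)$ at all points within $\varphi$-distance $\beta$ of $Y_j(t-2^k)$. So for $j\notin S$,
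$$\gamma_j(t,k)\ge\beta\ \Rightarrow\ |h_j|\ge\beta/2,\qquad\gamma_j(t,k)<\beta\ \Rightarrow\ |h_j|\le2\gamma_j(t,k).\tag{10}$$

Take a scaled Gaussian matrix $\Gamma$ with $O(L)$ rows. It preserves the norm of any fixed vector within a factor $2$, except with probability $4^{-L}$ [13]. Build a balanced binary tree with leaf set $A$. At each node store $\sum_j\Gamma_ja_j^{\mathsf T}/\sigma(\tilde Y_j)$, where $\Gamma_j$ is column $j$ and the sum runs over the leaves below the node. Building the tree costs $\tilde O(dN)$, and a refresh costs $\tilde O(d)$. Multiplying a stored matrix by $\xi_t-\xi_{t-2^k}$ estimates the norm of the part of $h$ below the node in time $\tilde O(d)$.

Starting at the root, we expand each node whose estimate is at least $\beta/4$, and we test the leaves we reach. Suppose all estimates are within a factor $2$. By (10) we reach every $j\notin S$ with $\gamma_j(t,k)\ge\beta$. Below an expanded node the norm of $h$ is at least $\beta/8$, so the numbers $\min\{1,|h_j|/\beta\}$ there sum to at least $\frac18$. By (10), at most
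$$8|S|+\frac{16}\beta\sum_j\gamma_j(t,k)$$
nodes are expanded at each depth. Summing over $t$, $k$ and the epochs, and using (9), gives the time bound.

Finally, the refresh rule does not refer to $\Gamma$. The vectors $h$ that it defines depend only on the run of Algorithm 2 and are independent of $\Gamma$. A union bound over at most $2NTL$ estimates, together with (3), bounds the failure probability by $0.001$. □

### 5.3 Sampling the leader

The values $\tilde Y_j$ are only approximate. The perturbations $G_j$ ensure that few realized locations compete for the lead, so we can afford to evaluate all of them exactly.

**Lemma 12.** *Given values satisfying (8), we can sample $I_t$ up to total variation error $1/(500T)$ in expected time $\tilde O(d(1+N\lambda))$. This requires $\tilde O(N)$ preprocessing time and $\tilde O(1)$ time per refresh.*

*Proof.* An *item* is a pair $(j,g)$ with $j\in[N]$ and $0\le g\le L$. It is realized if $j$ is realized and $G_j=g$. Its mass is $p_j\mathbf{Pr}[G_j=g]$.

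We begin with the dense case. Give $(j,g)$ the score $Z_j(t)+\theta g$, and give index $0$ the score $0$. The leader is then determined by the highest realized score. For integers $b\ge-2$ let
$$C_b=\{(j,g):j\in A,\ \tilde Y_j\ge y((b-g)\theta,U_t)\},$$
and let $M_b$ be the mass of $C_b$. These sets decrease with $b$. Since $b-g-1\ge-2L$, Lemma 10 and (8) imply two facts:

- Items in $C_b$ have score greater than $(b-1)\theta$.
- Items outside $C_b$ with $j\in A$ have score less than $(b+1)\theta$.

If $(j,g)\in C_{b-1}$, then $(j,g')\in C_b$ for all $g<g'\le L$. The law of $G_j$ therefore gives $M_{b-1}\le2M_b+N2^{-L}\le2M_b+1$.

Let $b\ge1$ be minimal with $M_b<L$. Let $C$ consist of $C_{b-3}$ and all items with $j\notin A$. Since $M_{b-3}\le8L+7$, (4) shows that $C$ has mass $M=O(N\lambda+L)$. If $b=1$, every item outside $C$ loses to index $0$. If $b>1$, then $M_{b-1}\ge L$. As in (F3), some item of $C_{b-1}$ is then realized except with probability $e^{-L}$. Its score exceeds $(b-2)\theta$, so it beats every item outside $C$. It thus suffices to sample the realized items of $C$ and to compute their scores exactly. We ignore the conditioning on a non-empty realization, which adds an error of at most $e^{-L}$.

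Let $m_i\le1$ be the mass of the items of $C$ that belong to $D_i$. Draw a Poisson number of items from $C$, with mean $LM$, independently and proportionally to mass. The sets $D_i$ are hit independently, with probabilities $1-e^{-Lm_i}\ge(1-e^{-L})m_i$. If $D_i$ is hit, keep its first item with probability $\min\{1,m_i/(1-e^{-Lm_i})\}$ and discard its other items. This reproduces the law of the realized items of $C$ up to error $ne^{-L}$. The total error is at most $(n+2)e^{-L}\le1/(500T)$.

For the implementation we keep $A$, and each set $A\cap D_i$, in a balanced search tree ordered by $\tilde Y_j$, with subtree masses. For fixed $g$, the set $C_b$ is a suffix of this order. Computing $M_b$, computing $m_i$ and drawing an item therefore take time $\tilde O(1)$. Locations outside $A$ need only static prefix sums. We find $b$ by binary search, since $Z_j(t)\le2\rho T$ implies $M_b=0$ for $b\ge2\sqrt T+1$.

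In the sparse case let $C$ contain all items, so that again $M=O(N\lambda+L)$. Here the conditioning matters. We first draw the least $i$ for which $D_i$ has a realized index, using the precomputed weights $p(D_i)\prod_{i'<i}(1-p(D_{i'}))$. We draw its item proportionally to mass. We then run the procedure above and keep only its items from sets $D_{i'}$ with $i'>i$. □

**Corollary 13.** *The output of Algorithm 2 can be sampled up to total variation error $0.02$ in time $\tilde O(d(N+\sqrt N\varepsilon^{-3/4}+\varepsilon^{-1}))$. The returned point always lies in $B$.*

*Proof.* Couple the simulation with Algorithm 2 step by step. By Lemmas 11 and 12, the sketches are accurate and the two runs agree throughout, except with probability $0.003$. By Corollary 9, the running time restricted to this good event has expectation
$$\tilde O\big(d(N+T+TN\lambda+K)\big)=\tilde O\big(d(N+T+\sqrt N\,T^{3/4})\big).$$
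We abort after $100$ times this bound and then return $z$ and $I=0$. By Markov's inequality this adds at most $0.01$ to the error. □

## 6 Proof of Theorem 3

*Proof of Theorem 3.* We implement every run of Algorithm 2 by Corollary 13. A round consists of $\tilde O(1)$ such runs and $\tilde O(1)$ evaluations of $f$. With (F2), this gives the first time bound. The second follows from $2\sqrt N\varepsilon^{-3/4}\le N+\varepsilon^{-3/2}$.

The cost of $z$ never increases. If $F-f^*\le\varepsilon F/2$ at the start of some round, then $F\le(1+\varepsilon)f^*$ and we are done. Otherwise one of the values $\eta$ tried in this round satisfies (1). We check the assumptions of Lemma 6 for this value.

By Corollaries 9 and 13, one run solves its local problem with probability at least $0.97$. So a call to $\mathrm{LocalMin}$ fails with probability at most $0.03^L$. There are at most $2L+1$ calls for this $\eta$, and they all succeed except with probability $0.01$. If $\Delta>10^4w$, then Lemma 5 and the same corollaries show that the initial direction has $\operatorname{dir}(v',v)\le\frac12$ with probability at least $0.18$.

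Thus, whatever happened before, the round multiplies $f(z)-f^*$ by at most $\frac34$ with probability at least $\frac16$. By (F4) the initial gap is at most $Nf^*$, so $O(\log(N/\varepsilon))$ successful rounds suffice. By a Chernoff bound, $O(\log(N/(\varepsilon\delta)))$ rounds contain that many successes with probability at least $1-\delta$. □

For $\varepsilon\ge N^{-2/3}$ and constant $\delta$ the running time is $\tilde O(dN)$. This is optimal up to logarithmic factors. Take $N\ge2$ certain points whose coordinates are all zero, except for one uniformly random entry that is $+1$ or $-1$ with equal probability. A $\frac32$-approximate center lies within $\frac34$ of the non-zero point, so it reveals the sign. An algorithm that succeeds with probability $\frac34$ must therefore find this entry with probability at least $\frac12$. This takes $\Omega(dN)$ probes.

## 7 Extensions to the deterministic setting

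Algorithm 1 uses randomness only to solve local problems and to choose the first direction. We replace both steps, using Nesterov's smoothing technique [18].

For a ball $B=B(z,\rho)$ put $\mu=\kappa\rho/(10+\ln N)$ and $\tilde r_j=\sqrt{r_j^2+\mu^2}$. Define
$$f_\mu(c)=\mathbf E\Big[\mu\ln\sum_{j\in X}e^{\tilde r_j(c)/\mu}\Big],\qquad\pi_j(c)=\mathbf E\Big[\frac{\mathbf 1_{j\in X}\,e^{\tilde r_j(c)/\mu}}{\sum_{k\in X}e^{\tilde r_k(c)/\mu}}\Big].$$
The function $f_\mu$ is convex and 1-Lipschitz, with gradient $\sum_j\pi_j\nabla\tilde r_j$. For each $X$, its Hessian is an average of the matrices $\nabla^2\tilde r_j$ plus $1/\mu$ times a covariance matrix of the vectors $\nabla\tilde r_j$. So $\nabla f_\mu$ is $(2/\mu)$-Lipschitz. Although $\pi$ involves exponentially many realizations, it can be computed quickly.

**Lemma 14.** *For every integer $\Lambda\ge1$, we can deterministically compute non-negative approximations of all $\pi_j(c)$, each with error $O(Ne^{-\Lambda})$, in time $O(dN+N\Lambda^2\log(2N\Lambda))$.*

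*Proof.* Put $x_j=\tilde r_j(c)/\mu$. If we add independent Gumbel variables with density $g(t)=\exp(-t-e^{-t})$ to the $x_j$, then the maximum over $X$ is attained at $j\in X$ with probability proportional to $e^{x_j}$. Hence
$$\pi_j=\frac{p_j}{\mathbf{Pr}[P\ne\emptyset]}\int_{\mathbb R}g(t-x_j)\prod_{i:\,j\notin D_i}\Phi_i(t)\,dt,\qquad\Phi_i(t)=1-p(D_i)+\sum_{k\in D_i}p_k\exp(-e^{x_k-t}).$$
The factor before the integral is at most $1$.

We use the following bound [21, Theorem 5.1]. Suppose a function is analytic in the strip $|\operatorname{Im}t|<1$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M$ on every horizontal line of the strip. Then the trapezoidal rule with spacing $1/\Lambda$ has error at most $2M/(e^{2\pi\Lambda}-1)$. In this strip $|\Phi_i|\le1$, and $g$ has $L^1$ norm $1/\cos b\le2$ on the line $\operatorname{Im}t=b$. So the bound applies with $M=2$.

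In the sum for $\pi_j$ we keep only the $O(\Lambda^2)$ nodes in the window $|t-x_j|\le\Lambda$. Since $g(t)\le e^{-|t|}$, this costs $O(e^{-\Lambda})$. We also replace $\exp(-e^{x_k-t})$ by $0$ to the left of the window of $k$ and by $1$ to its right. This changes each product by at most $Ne^{-\Lambda}$.

We use one common grid for each connected group of overlapping windows. Each summand of $\Phi_i$ now changes at only $O(\Lambda^2)$ nodes. We sweep over the nodes and keep the $\Phi_i$ in a tree of products. There are $O(N\Lambda^2)$ updates and queries, each of logarithmic cost. □

**Lemma 15.** *In deterministic time $\tilde O(dN/\sqrt\varepsilon)$ we can find $x\in B$ such that an index $I$ with law $\pi(x)$ satisfies*
$$f(x)-\kappa\rho\le\mathbf E\,r_I(c)\le f(c)\quad\text{for all }c\in B.$$

*Proof.* The function $f_\mu(c)+\mu\|c-z\|^2/\rho^2$ is $a$-strongly convex and has a $b$-Lipschitz gradient, where $a=2\mu/\rho^2$ and $b=4/\mu$. Let $x^\circ$ be its minimizer on $B$. For such a function, $k$ steps of the accelerated projected gradient method with gradient errors at most $\zeta$ reduce an initial gap $E$ to $O(e^{-k\sqrt{a/b}}E+\zeta^2b/a^2)$ [20, Proposition 4].

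We start at $z$, where $E\le\rho$, and take $\zeta$ to be a small constant times $(\mu/\rho)^4$. After $\tilde O(\rho/\mu)=\tilde O(\varepsilon^{-1/2})$ steps we have $x\in B$ with $\|x-x^\circ\|\le\mu^2/\rho$. By Lemma 14 with $\Lambda=O(\log(N/\varepsilon))$, each step costs $\tilde O(dN)$.

Let $c\in B$. Optimality of $x^\circ$ gives $\langle\nabla f_\mu(x^\circ),c-x^\circ\rangle\ge-4\mu$. The Lipschitz bounds then give $\langle\nabla f_\mu(x),c-x\rangle\ge-9\mu$. By convexity of the $\tilde r_j$,
$$\mathbf E\,r_I(c)\ge\mathbf E\,\tilde r_I(c)-\mu\ge\mathbf E\,\tilde r_I(x)-10\mu\ge f_\mu(x)-(10+\ln N)\mu\ge f(x)-\kappa\rho .$$
The third step holds because $f_\mu(x)-\mathbf E\,\tilde r_I(x)$ is $\mu$ times the conditional entropy of $I$ given $X$. The upper bound in the lemma holds because $I$ can be drawn as an element of $X$. □

In particular, $x$ solves the local problem. To extract a direction from $\pi(x)$ we use a divide-and-conquer argument in the spirit of [17].

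**Lemma 16.** *Suppose we are given at most $N$ positively weighted unit vectors $v_j$, and the weighted average of the sines of their angles with an unknown unit vector $v$ is at most $\frac15$. Then a unit vector $v'$ with $\operatorname{dir}(v',v)\le\frac12$ can be found in deterministic time $\tilde O(dN)$.*

*Proof.* If there is only one vector, return it. Otherwise split the vectors into two halves and recursively obtain unit vectors $x_1,x_2$. Let $\Sigma$ be the weighted average of the matrices $v_jv_j^{\mathsf T}$. Return the longer of $\Sigma x_1$ and $\Sigma x_2$, normalized, or $x_1$ if both vanish. We never form $\Sigma$, so each level of the recursion costs $O(dN)$.

The operator norm of $v_jv_j^{\mathsf T}-vv^{\mathsf T}$ is the sine of the angle between $v_j$ and $v$. Hence $\|\Sigma-vv^{\mathsf T}\|\le\frac15$. At least one half satisfies the assumption, so by induction $|\langle x_k,v\rangle|\ge\frac78$ for some $k$. The longer product thus has length at least $\frac78-\frac15$, and its component orthogonal to $v$ has length at most $\frac15$. Therefore $\operatorname{dir}(v',v)\le\sqrt2\cdot\frac8{27}<\frac12$. □

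**Corollary 17.** *For $0<\varepsilon\le\frac12$, a $(1+\varepsilon)$-approximation for the probabilistic smallest enclosing ball problem can be computed deterministically in time $\tilde O(dN/\sqrt\varepsilon)$.*

*Proof.* Run Algorithm 1 with Lemma 15 in place of $\mathrm{LocalMin}$. To choose the first direction, take the point $x$ computed for $B(z,10^4w)$ and approximate $\pi(x)$ within $\frac1{100}$ in the $\ell_1$ norm. Select the locations farthest from $z$ up to total weight $\frac14$, using part of the last weight if necessary. Apply Lemma 16 to the unit vectors from $z$ towards these locations, chosen arbitrarily where $q_j=z$.

Suppose (1) holds and $\Delta>10^4w$. By Lemma 15, an index with law $\pi(x)$ satisfies (2), and it is never $0$. By Lemma 5 all selected locations are far, and the weighted average of $\sin\alpha_j$ over them is at most $4(\frac1{40}+\frac1{100})<\frac15$. So Lemma 16 provides the direction required by Lemma 6. Every round therefore succeeds, and $O(\log(N/\varepsilon))$ rounds suffice. □

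## 8 Conclusion

We have shown that the probabilistic smallest enclosing ball can be $(1+\varepsilon)$-approximated in time $\tilde O(dN+d\varepsilon^{-3/2})$, and deterministically in time $\tilde O(dN/\sqrt\varepsilon)$. Using Theorem 3 when $N\ge\varepsilon^{-1/2}$ and Corollary 17 otherwise gives the single bound $\tilde O(dN+d\sqrt N\varepsilon^{-3/4})$ for constant failure probability. The previous bound was $\tilde O(dN\varepsilon^{-3}+dn\varepsilon^{-4})$ [15].

Our running time is optimal up to logarithmic factors for $\varepsilon\ge N^{-2/3}$. We do not know whether the additive term can be reduced to $\tilde O(d/\varepsilon)$. Our algorithms need random access to the input, so they do not replace the streaming algorithm of [9].
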